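# Extending Partial Functions to Input Strictly Local Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A phonological process is only observed on the inputs that a language permits. We ask when a partial function, given by a finite-state transducer, is the restriction of some total Input Strictly Local (ISL) function. We characterize these functions by conditions in a free group on pairs and triples of states. The characterization shows that the question is decidable and NP-complete, and that it can be answered in polynomial time when the transducer cannot delete arbitrarily long substrings. We also determine how long a window may be needed. A total ISL function with an $n$-state subsequential transducer needs a window of length about $n$ at most. For partial functions, with transducers writing at most one symbol per step, the worst case is $2^{\Theta(n^2)}$, and it is attained by deterministic letter-to-letter transducers.

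## 1 Introduction

This paper concerns the Input Strictly Local functions of Chandlee, Eyraud and Heinz (2014), which model processes whose trigger and target lie within a window of bounded length. They have the following characterization.

**Theorem 1** (Chandlee et al., 2014, Theorem 3). *A function is ISL iff, for some $k$, it is computed by a subsequential transducer with state set $\Sigma^{\le k-1}$ and initial state $\lambda$ in which reading $a$ in state $q$ leads to $\mathtt{Suff}^{k-1}(qa)$.*

Chandlee et al. show how to learn these functions from samples containing every input of length at most $k$. They point out that natural language does not supply such samples, because phonotactic restrictions exclude many strings. Even unlimited data therefore reveal only a partial function. This raises a question that comes before learning: *given the partial function, is there any ISL function, for any $k$, of which it is a restriction?*

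This is different from asking whether the partial function is itself ISL. Its transducer may need long-distance memory to recognize the domain, even when the process is local. Nor can finitely many examples show that the answer is no, since every function with a finite domain has an ISL extension.

We answer the question for all rational functions. Theorem 2 characterizes the transducers that have an ISL extension. Theorem 3 shows that recognizing them is NP-complete, and polynomial in the absence of unbounded deletion. Theorem 4 shows that the least sufficient window is $2^{\Theta(n^2)}$ in the worst case.

The closest earlier results concern membership. Lambert and Heinz (2023) characterize the *total* ISL functions algebraically and obtain a decision procedure for them. In the total case, a theorem of Perles, Rabin and Shamir (1963) on definite automata gives $k\le\max(n,2)$ for an $n$-state subsequential transducer. Filiot, Gauwin and Lhote (2019) decide whether a partial rational function has a transducer in a given algebraic class, but that transducer must have exactly the given domain. These methods inspect canonical machines of the function, whereas the function we seek is unknown outside the domain. Montalbano (1993) and Béal, Lombardy and Perrin (2010) complete automata which are already local and have no outputs. Oncina and Varó (1996) learn partial subsequential functions with a known domain, and so produce transducers to which our test applies. To our knowledge, decidability of the extension problem has not been considered before.

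Two ingredients are borrowed. Comparing paths by their delay in the free group goes back to Choffrut (1977) and Béal et al. (2003). In that work the delays are computed from the initial state, while here they are unknowns. Viewing outputs as a cocycle, to be adjusted by a coboundary, is standard in dynamics (Livšic, 1972). The main difficulty here is that the adjusted outputs must be strings, with no inverse symbols.

We fix notation in §2 and prove the characterization in §3. §4 illustrates it with phonological examples. §5 gives the algorithm, its complexity and the bounds on the window, and §6 concludes.

## 2 Preliminaries

The input and output alphabets are $\Sigma$ and $\Gamma$, and $\lambda$ is the empty string. $\mathtt{Suff}^{j}(w)$ is the suffix of $w$ of length $j$, or $w$ itself if $w$ is shorter. For a sequence $x$ we write $x(i,j]=x_{i+1}\cdots x_j$.

We regard $\Gamma^*$ as a subset of the free group $F$ on $\Gamma$. The length of the reduced word for $\gamma\in F$ is $|\gamma|$. The homomorphism $\ell:F\to\mathbb Z$ sends each symbol of $\Gamma$ to 1, so $|\ell(\gamma)|\le|\gamma|$. A nonempty string is *primitive* if it is not a power of a shorter one. We use these standard facts (Lyndon and Schupp, 1977; Lothaire, 1983):

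- Two strings are conjugate in $F$ iff they are cyclic shifts of one another.
- If $z$ is primitive and $t\ne0$, the elements of $F$ commuting with $z^t$ are the powers of $z$.
- A primitive $z$ occurs in a positive power of $z$ only at multiples of $|z|$.

A *transducer* $\mathcal T=(Q,q_0,\Sigma,\Gamma,\delta,\sigma)$ has a finite set of edges $\delta\subseteq Q\times\Sigma\times\Gamma^*\times Q$ and a partial final output function $\sigma:Q\to\Gamma^*$. Its relation $R(\mathcal T)$ contains $(w,u\sigma(q))$ whenever a path from $q_0$ to $q$ reads $w$ and writes $u$, and $\sigma(q)$ is defined. Every rational function has such a transducer. A deterministic one is a *subsequential finite-state transducer* (SFST). We assume that every state lies on an accepting path.

A function is *$k$-ISL* if it is computed by an SFST as in Theorem 1. We always take $k\ge2$.

**Definition 1** (Extension). *An* ISL extension *of $\mathcal T$ is a total ISL function $g$ such that $g(w)=v$ for all $(w,v)\in R(\mathcal T)$. If one exists, the* window *of $\mathcal T$ is the least $k$ for which there is a $k$-ISL extension.*

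To treat word boundaries uniformly, we use new input symbols $\rtimes,\ltimes$ and new states $\iota,\varphi$. The graph $G$ is obtained from $\mathcal T$ by adding the edges

$$(\iota,\rtimes,\lambda,\iota),\quad(\iota,\rtimes,\lambda,q_0),\quad(q,\ltimes,\sigma(q),\varphi),\quad(\varphi,\ltimes,\lambda,\varphi),$$

with one edge of the third kind for each $q$ where $\sigma$ is defined. From now on $n$ is the number of states of $G$, and $m\ge1$ bounds the length of its edge outputs.

A *run* $\rho$ is a bi-infinite path in $G$ whose state $\rho_i$ is $\iota$ for all early times $i$ and $\varphi$ for all late ones. Its edge from time $i-1$ to time $i$ reads $x_i$, so its input $x$ has the form $\cdots\rtimes\rtimes w\ltimes\ltimes\cdots$. We write $y_i$ for its output up to time $i$, and $y$ for its whole output. The pairs $(w,y)$ so obtained are exactly those of $R(\mathcal T)$. Every finite path of $G$ is part of a run.

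**Remark 1.** A total function $g$ is $k$-ISL iff there is a *window map* $h:(\Sigma\cup\{\rtimes,\ltimes\})^k\to\Gamma^*$ with $h(\rtimes^k)=h(\ltimes^k)=\lambda$ and

$$g(w)=\prod_{i\in\mathbb Z}h\big(x(i-k,i]\big)\qquad\text{for }x=\cdots\rtimes\rtimes w\ltimes\ltimes\cdots.$$

Windows ending in a symbol of $\Sigma$ correspond to the edges in Theorem 1. The windows ending in $\ltimes$ together supply the final output.

For $j=2,3$, the graph $G^j$ has $j$-tuples of states as its vertices. Its edges are the $j$-tuples of edges that read the same symbol. A *cycle* is any nonempty closed path.

## 3 Functions with Strictly Local Extensions

A local machine cannot always tell which state $\mathcal T$ is in. The first definition identifies the states that no window separates.

**Definition 2** (Confusable states). *A pair or triple of states is* confusable *if, in $G^2$ or $G^3$ respectively, it can be reached from a cycle and can reach a cycle.*

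The second identifies the places where $\mathcal T$ can go on reading without writing.

**Definition 3** (Silence). *A path of $G$ or $G^2$ is* silent *if it writes nothing. A* silent class *is a strongly connected component, containing an edge, of the graph of silent edges of $G$. Its members are* silent states.

In particular $\{\iota\}$ and $\{\varphi\}$ are silent classes.

**Definition 4** (Offset system). *An* offset system *for $\mathcal T$ assigns $\Delta(p,q)\in F$ to each confusable pair and $d(p)\in F$ to each silent state, subject to the following conditions.*

- **(C1)** *If an edge of $G^2$ with outputs $(u,v)$ leads from a confusable pair $(p,q)$ to a confusable pair $(p',q')$, then $u\,\Delta(p',q')=\Delta(p,q)\,v$.*
- **(C2)** *If $(p,q,r)$ is confusable, then $\Delta(p,q)\Delta(q,r)=\Delta(p,r)$.*
- **(C3)** *If $(p,q)$ lies on a silent cycle of $G^2$, then $\Delta(p,q)=d(p)^{-1}d(q)$.*
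- **(C4)** *$d(\iota)=d(\varphi)=\lambda$, and if a path with output $u$ leads from a silent state $p$ to a silent state $q$, then $d(p)\,u\,d(q)^{-1}\in\Gamma^*$.*

Informally, $d(p)$ is the output by which the local machine lags behind $\mathcal T$ during a long silence at $p$, and $\Delta(p,q)$ is the difference between its lags at $p$ and at $q$.

**Theorem 2.** *A transducer has an ISL extension iff it has an offset system.*

The proof uses two remarks about offset systems and one lemma for each direction.

**Remark 2.** Every pair on a path between confusable pairs is confusable, so (C1) holds for paths as well as edges. Applying (C2) to $(p,p,p)$ and $(p,q,p)$ gives $\Delta(p,p)=\lambda$ and $\Delta(q,p)=\Delta(p,q)^{-1}$.

**Remark 3.** If $p$ and $q$ are in the same silent class, then (C4) puts both $d(p)d(q)^{-1}$ and its inverse in $\Gamma^*$. Hence $d(p)=d(q)$.

If a run is in a silent state $p$ at time $i$, then (C4), applied before and after time $i$, shows that $y_i\,d(p)^{-1}$ is a prefix of $y$. We can choose a run that writes at most $nm$ symbols on each side of time $i$. This leaves at most $2nm+1$ *candidates* for $d(p)$, each of them a string of length at most $nm$ or the inverse of one.

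**Lemma 1** (Necessity). *If $\mathcal T$ has a $k$-ISL extension, it has an offset system in which $|\ell(\Delta(p,q))|\le m(k+2n)$ for all confusable $(p,q)$.*

*Proof.* Let $h$ be a window map for the extension. Suppose a run is in state $p$ at time $i$, and its last $k-1$ input symbols form the string $s$. Put $g_i=\prod_{j\le i}h(x(j-k,j])$ and

$$D(p,s)=g_i^{-1}y_i .$$

To see that this depends only on $p$ and $s$, replace the future of the run by a fixed shortest path from $p$ to $\varphi$. Let $y'$ and $g'$ be what $G$ and $h$ then write after time $i$. These depend only on $p$ and $s$, and $g_ig'=y_iy'$. Hence $D(p,s)=g'y'^{-1}$.

This formula gives $\ell(D(p,s))\ge-mn$. Choosing a run with a shortest possible past gives $\ell(D(p,s))\le|y_i|\le m(n+k)$.

If a path from $p$ to $p'$ reads $w$ and writes $u$, then

$$D(p',s')=\eta^{-1}D(p,s)\,u,\tag{1}$$

where $s'=\mathtt{Suff}^{k-1}(sw)$ and $\eta\in\Gamma^*$ is the product of $h$ over the length-$k$ factors of $sw$.

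Let $(p,q)$ be confusable. There is an $s$ for which both $D(p,s)$ and $D(q,s)$ are defined. For any such $s$, let $\Delta_s(p,q)=D(p,s)^{-1}D(q,s)$. Along a path of $G^2$ from $(p,q)$ to $(p',q')$ with outputs $(u,v)$, the factor $\eta$ in (1) cancels, and so

$$\Delta_{s'}(p',q')=u^{-1}\Delta_s(p,q)\,v .$$

There is such a path with $k-1$ edges, and for it $s'$ does not depend on $s$. Therefore $\Delta_s(p,q)$ does not depend on $s$ either, and we call it $\Delta(p,q)$. It satisfies (C1) and the stated bound. Using one $s$ for all three states of a confusable triple gives (C2).

Now let $p$ be silent. Take a silent cycle at $p$ with at least $k-1$ edges, and let $s$ be its last $k-1$ input symbols. Choose $s'$ in the same way for a silent state $q$. Apply (1) to any path from $p$ to $q$ with output $u$, followed by the chosen cycle at $q$. This gives

$$D(p,s)\,u\,D(q,s')^{-1}\in\Gamma^*.$$

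If $p=q$ and the path is empty, we may also exchange $s$ and $s'$, so $D(p,s)=D(p,s')$. Thus $d(p)=D(p,s)$ does not depend on the cycle. The definition of $D$ gives $d(\iota)=d(\varphi)=\lambda$, so (C4) holds. Finally, a silent cycle of $G^2$ lets us use the same $s$ for both of its states, which gives (C3). □

**Lemma 2** (Sufficiency). *Suppose $\mathcal T$ has an offset system with $|\Delta(p,q)|\le B$ for all confusable $(p,q)$, where $B\ge nm$. Then $\mathcal T$ has a $k$-ISL extension with $k\le123\,n^3B^2$.*

*Proof.* By Remark 3, $|d(p)|\le B$ for all silent $p$. Put

$$K=n^3,\qquad M=(2B+1)n^2,\qquad N=8BnM .$$

Consider a run $\rho$ with input $x$ and output $y$. We cut $y$ into consecutive pieces, each determined by a bounded part of $x$. Throughout, "determined by" means given by one rule that is the same for all runs and all times.

*Step 1: Reference points.* Let $S_i$ be the set of states at the midpoints of paths reading $x(i-K,i+K]$. It contains $\rho_i$. Any triple of its members is confusable, since a path with $K$ edges in $G^3$ repeats a vertex. For $p\in S_i$ let

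$$P_i(p)=y_i\,\Delta(\rho_i,p).$$

Let $i\le j$, $p\in S_i$ and $q\in S_j$. Take any path $\pi$ reading $x(i-K,j+K]$, indexed by the same times as $x$. Let $v$ be its output between times $i$ and $j$. By (C1), $y_i^{-1}y_j\,\Delta(\rho_j,\pi_j)=\Delta(\rho_i,\pi_i)\,v$. Combining this with (C2) at both ends gives

$$P_i(p)^{-1}P_j(q)=\Delta(p,\pi_i)\,v\,\Delta(\pi_j,q).\tag{2}$$

The right side does not mention $\rho$. Order the states, and let $P_i=P_i(\min S_i)$. Then $P_i^{-1}P_j$ is determined by $x(i-K,j+K]$.

The points $P_i$ need not be prefixes of $y$, and they need not advance with $i$. The remaining steps correct both defects.

*Step 2: Quiet times.* Call $i$ *quiet* if some path $\pi$ reading $x(i-K,i+M+K]$ is silent, and stays in one silent class, between times $i$ and $i+M$. Choose $\pi$ by a fixed rule from this part of the input, and put

$$\mu_i=P_i(\pi_i)\,d(\pi_i)^{-1}.$$

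By (2), $P_i^{-1}\mu_i$ is determined by $x(i-K,i+M+K]$.

Equation (2) also shows that $P_j(\pi_j)=P_i(\pi_i)$ for $i\le j\le i+M$. Hence $\rho$ writes at most $2B$ symbols between times $i$ and $i+M$. It is therefore silent on one of the $2B+1$ consecutive blocks of $n^2$ edges in that interval. Within this block some pair $(\rho_j,\pi_j)$ repeats, and so lies on a silent cycle of $G^2$. By Remark 3 and (C3),

$$\mu_i=P_j(\pi_j)\,d(\pi_j)^{-1}=y_j\,d(\rho_j)^{-1}\quad\text{for some }j\in[i,i+M]\text{ with }\rho_j\text{ silent}.\tag{3}$$

By Remark 3 again, $\mu_i$ is a prefix of $y$.

*Step 3: Busy times.* Call $i$ *busy* if $\ell(P_{i-N}^{-1}P_i)\ge6B$ and $\ell(P_i^{-1}P_{i+N})\ge6B$. In that case

$$|y_{i-N}|+5B\le\ell(P_i)\le|y_{i+N}|-5B.$$

If $i$ is busy and not quiet, let $\mu_i$ be the prefix of $y$ of length $\ell(P_i)$. Then

$$P_{i-N}^{-1}P_{i+N}=\alpha\,u_1u_2\,\beta,$$

where $\alpha=P_{i-N}^{-1}y_{i-N}$ and $\beta=y_{i+N}^{-1}P_{i+N}$ have length at most $B$, while $u_1=y_{i-N}^{-1}\mu_i$ and $u_2=\mu_i^{-1}y_{i+N}$ are strings of length at least $5B$.

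No cancellation reaches the boundary between $u_1$ and $u_2$. So the reduced word for $P_{i-N}^{-1}\mu_i=\alpha u_1$ is a prefix of the reduced word for $P_{i-N}^{-1}P_{i+N}$. It has no inverse symbols after its first $B$ symbols. It is therefore the shortest prefix on which $\ell$ takes the value $\ell(P_{i-N}^{-1}P_i)$, a value larger than $B$. By Step 1, it follows that $P_i^{-1}\mu_i$ is determined by $x(i-N-K,i+N+K]$.

*Step 4: Marks.* Call $i$ a *mark* if it is quiet or busy. The string $x(i-N-K,i+N+K]$ determines whether $i$ is a mark and, if so, determines $P_i^{-1}\mu_i$. For a mark $i$, the string $\mu_i$ is a prefix of $y$, and by its definition its length is within $2B$ of $|y_i|$. We need two further facts.

(a) *Every interval $[i-N,i+N]$ contains a mark.* If $i$ is not busy, then $\rho$ writes fewer than $8B$ symbols on one half of the interval. It therefore has $nM$ consecutive silent edges there. At most $n-1$ of them pass between different strongly connected components of the graph of silent edges. So $M$ consecutive ones stay in one silent class, and they begin at a quiet time.

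(b) *If $i$ and $j$ are marks with $j\ge i+N$, then $|\mu_i|\le|\mu_j|$.* If either is busy, then $|y_j|-|y_i|\ge4B$, which suffices. If both are quiet, (3) gives times $i'\le i+M\le j\le j'$ with

$$\mu_i^{-1}\mu_j=d(\rho_{i'})\,(y_{i'}^{-1}y_{j'})\,d(\rho_{j'})^{-1}.$$

This lies in $\Gamma^*$ by (C4).

*Step 5: The window map.* Let $c_i$ be the shortest of the strings $\mu_j$ over all marks $j\ge i$. Then $c_{i-1}$ is a prefix of $c_i$. By (a) there is a mark in $[i,i+2N]$, so by (b) the minimum is attained in $[i,i+3N]$.

For marks $j$ and $j'$ we have

$$\mu_j^{-1}\mu_{j'}=(P_j^{-1}\mu_j)^{-1}\,(P_j^{-1}P_{j'})\,(P_{j'}^{-1}\mu_{j'}),$$

and this element also tells us which of the two strings is shorter. Hence the string $c_{i-1}^{-1}c_i$ is determined by $x(i-1-N-K,\ i+4N+K]$. This window has length $k=5N+2K+1\le123\,n^3B^2$.

Let $h$ send this window to $c_{i-1}^{-1}c_i$, and send windows occurring in no run to $\lambda$. All sufficiently early and all sufficiently late times are quiet. By (3), $c_i=\lambda$ for early $i$ and $c_i=y$ for late $i$. Thus $h(\rtimes^k)=h(\ltimes^k)=\lambda$, and the product of $h$ along $x$ telescopes to $y$. By Remark 1, $h$ defines a $k$-ISL extension. □

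*Proof of Theorem 2.* Lemma 1 gives one direction. There are finitely many confusable pairs, so Lemma 2 gives the other. □

## 4 Relevance to Phonology

Three schematic processes show what the conditions detect.

The first is vowel harmony. Stems contain a consonant t and either only the vowel e or only the vowel o, and a final suffix vowel V copies the stem vowel. If consonants and vowels must alternate, the process has a 3-ISL extension. Suppose instead that clusters may be arbitrarily long. In the obvious transducer, the states $p$ and $q$ reached by *tet* and *tot* both loop on t, so they are confusable. Reading $\mathrm V\ltimes$ forces $\Delta(p,q)=\mathrm e\,\mathrm o^{-1}$ by (C1). The loop requires this element to commute with t, which it does not. So there is no extension.

The second is a metathesis conditioned by a word class that is marked at both edges:

$$1\,a^i\,ba\,a^j\,1\mapsto1\,a^i\,ba\,a^j\,1,\qquad 2\,a^i\,ba\,a^j\,2\mapsto2\,a^i\,ab\,a^j\,2 .$$

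The trigger can be arbitrarily far from the target, yet there is an ISL extension: insert $a$ after an initial 2, and delete $a$ before a final 2.

Although this process preserves length, none of its ISL extensions does. A length-preserving $k$-ISL machine is in the same state after $1a^k$ and $2a^k$, and has written equally many symbols, at most $k+1$. It then writes the same string on $ba^j$ in both cases. For large $j$ this string covers output position $k+2$, where the two required outputs differ. So a local analysis can require insertions and deletions that never change the length of an attested form. Nontrivial offsets record this possibility.

The third is degemination in a language where a segment only occurs in pairs, so that $a^{2i}\mapsto a^i$. Its transducer has edges $(p,a,a,q)$ and $(q,a,\lambda,p)$. Condition (C1) gives $a\,\Delta(q,p)=\Delta(p,q)$, and Remark 2 turns this into $\Delta(p,q)^2=a$. There is no extension, because $2t=1$ has no integer solution. As the next section shows, (C2) always reduces to arithmetic of this kind.

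## 5 Deciding Whether an Extension Exists

### 5.1 The Algorithm

Let $H$ be the subgraph of $G^2$ induced by the confusable pairs. A *component* of $H$ is a connected component when directions are ignored. The algorithm chooses $d$, and then describes $\Delta$ by at most one integer per component.

Suppose $d$ is given, and let $C$ be a component with $n_C$ vertices. It contains a directed cycle with at most $n_C$ edges. Let $(p_0,p_1)$ be a pair on this cycle, and $(u,v)$ the outputs around it. Condition (C1) requires

$$u\,\Delta(p_0,p_1)=\Delta(p_0,p_1)\,v.$$

There are three cases.

- If $v$ is not a cyclic shift of $u$, there is no solution.
- If $u=v=\lambda$, then (C3) gives the value of $\Delta(p_0,p_1)$.
- Otherwise $v=\theta^{-1}u\theta$ for a prefix $\theta$ of $u$, and $\Delta(p_0,p_1)\theta^{-1}$ must commute with $u$. Hence $\Delta(p_0,p_1)=z_C^{\,t_C}\theta$, where $z_C$ is the primitive root of $u$ and $t_C$ is an unknown integer.

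We then apply (C1) along a spanning tree of $C$. In the second case this determines $\Delta$ on $C$. In the third it gives

$$\Delta(p,q)=\alpha_{pq}\,z_C^{\,t_C}\,\beta_{pq}\qquad\text{for all }(p,q)\in C,\tag{4}$$

with known $\alpha_{pq},\beta_{pq}\in F$ of length at most $2n^2m$.

Next we impose all instances of (C1) and (C3) in $C$. Each involves at most the one unknown $t_C$. Finally, in place of (C2), we impose the linear equations

$$\ell(\Delta(p,q))+\ell(\Delta(q,r))=\ell(\Delta(p,r))\qquad\text{for all confusable }(p,q,r).\tag{5}$$

```
Input: a transducer T
compute the confusable pairs and triples and the silent classes
for each choice d of one candidate per silent class (Remark 3) do
    if d satisfies (C4) then
        for each component C of H do
            parametrize Δ on C and impose (C1) and (C3)
        if no component failed, and (5) has an integer solution
           in the unknowns that remain free, then return YES
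return NO
```

**Algorithm 1:** Testing for an ISL extension

### 5.2 Complexity Results

We first show that imposing (C1) and (C3) on a component either fails, fixes its unknown at a small value, or leaves it entirely free. By (4), an instance of (C3) has the form $z^t=\gamma$, for which this is clear. An instance of (C1) has the form treated in the next lemma.

**Lemma 3** (One unknown). *Let $z$ be primitive and $\gamma,\gamma'\in F$. Either $\gamma z^t=z^t\gamma'$ holds for every integer $t$, or it holds for at most one, and that one satisfies $|t|\le2|\gamma|+|\gamma'|$.*

*Proof.* If $\gamma$ is a power of $z$, the equation says $\gamma=\gamma'$. Assume it is not. Two distinct solutions $t,t'$ would make $\gamma$ commute with $z^{t-t'}$, so there is at most one.

Suppose $t>2|\gamma|+|\gamma'|$ is a solution. Let $X$ be the reduced word for $\gamma z^{|\gamma|}$, so that $|X|\le2|\gamma||z|$. The left side reduces to $Xz^{t-|\gamma|}$, and the reduced right side begins with $z^{t-|\gamma'|}$. Hence $Xz$ is a prefix of a power of $z$. By primitivity $X$ is a power of $z$, and then so is $\gamma$, a contradiction. For negative $t$, argue in the same way with $z^{-1}$. □

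**Lemma 4** (Linearity). *If (C1) and (C3) hold, then (C2) is equivalent to (5).*

*Proof.* Clearly (C2) implies (5). Conversely, for a confusable triple let $E=\Delta(p,q)\Delta(q,r)\Delta(p,r)^{-1}$. Along a path of $G^3$ between confusable triples with outputs $(u_1,u_2,u_3)$, condition (C1) changes $E$ to $u_1^{-1}Eu_1$. Every confusable triple is reached from a cycle, so it suffices to prove $E=\lambda$ for a triple on a cycle.

Let $(u_1,u_2,u_3)$ be the outputs of that cycle. They are conjugate, by (C1). If they are empty, (C3) gives $E=\lambda$. Otherwise $E$ commutes with $u_1$, and so is a power of its primitive root. Since $\ell(E)=0$ by (5), again $E=\lambda$. □

Let $\kappa$ be the number of silent classes other than $\{\iota\}$ and $\{\varphi\}$. Thus $\kappa=0$ exactly when every cycle of $\mathcal T$ writes something.

**Lemma 5** (Correctness and time). *Algorithm 1 returns YES iff $\mathcal T$ has an ISL extension. It tries at most $(2nm+1)^\kappa$ choices of $d$, and spends polynomial time on each.*

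*Proof.* Correctness follows from Theorem 2, Remark 3, §5.1 and Lemmas 3 and 4. Remark 3 also gives the number of choices, since $d(\iota)=d(\varphi)=\lambda$.

Confusable tuples, silent classes and pairs on silent cycles are found by graph search in $G$, $G^2$ and $G^3$.

To test (C4), recall that each candidate is a string or the inverse of one. The set of $u\in\Gamma^*$ with $d(p)\,u\,d(q)^{-1}\in\Gamma^*$ therefore has one of the forms

$$\Gamma^*,\qquad\{u\mid vu\text{ ends in }v'\},\qquad\{u\mid uv'\text{ begins with }v\},\qquad v\Gamma^*v',$$

with $|v|,|v'|\le nm$. Each has a deterministic automaton with $O(nm)$ states. The outputs of paths from $p$ to $q$ are accepted by a nondeterministic automaton of polynomial size. So the required inclusion can be tested in polynomial time.

By Lemma 3, each instance of (C1) or (C3) is solved by trying $O(n^2m)$ values of $t_C$. What remains is the system (5), whose integer solvability is decidable in polynomial time (Kannan and Bachem, 1979). □

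The search over $d$ is unlikely to be avoidable. Our reduction adapts the known hardness of fitting a homomorphism to data (Ehrenfeucht and Rozenberg, 1979), using unbounded padding to defeat every window.

**Lemma 6** (Hardness). *Deciding whether an SFST has an ISL extension is NP-hard, even for $\Sigma=\{a,b\}$ and $\Gamma=\{c\}$.*

*Proof.* The following problem is NP-complete (Schaefer, 1978): given triples from $\{1,\dots,r\}$, is there a set containing exactly one member of each triple?

Given an instance, let $f$ map $a^+$ to $\lambda$ and, for each triple $(i,j,l)$, map $a^+b^ia^+b^ja^+b^la^+$ to $c$. Let it be undefined elsewhere. A prefix tree with loops on $a$ is an SFST for $f$ of polynomial size.

If $U$ is a solution, write $c$ at the end of each factor $ab^ia$ with $i\in U$, and write nothing else. This is an ISL extension.

Conversely, take the transducer of a $k$-ISL extension. Since $f(a^k)=\lambda$, it writes nothing on an initial $a^k$, and its state $a^{k-1}$ has empty final output. Let $v_i$ be what it writes on reading $b^ia^k$ from that state. Then $v_iv_jv_l=c$ for every triple, so $\{i\mid v_i\ne\lambda\}$ is a solution. □

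**Theorem 3.** *Deciding whether a transducer has an ISL extension is NP-complete, both for SFSTs and for nondeterministic transducers. For each fixed $\kappa$ it takes polynomial time. In particular, it takes polynomial time when every cycle of the transducer writes something.*

*Proof.* Guessing $d$ places the problem in NP by Lemma 5. The rest follows from Lemmas 5 and 6. □

### 5.3 The Length of the Window

**Lemma 7** (Upper bound). *If $\mathcal T$ has an ISL extension, its window is at most $(nm)^{O(1)}(6m)^{2n^2}$.*

*Proof.* Fix a choice of $d$ for which Algorithm 1 succeeds. On components with no free unknown, $\Delta$ has length $(nm)^{O(1)}$ by Lemma 3. The system (5) has at most $n^2$ unknowns, and its constant terms have absolute value $(nm)^{O(1)}$.

By (4), its coefficient matrix is obtained from an integer matrix whose rows have absolute sum at most 3, by multiplying column $C$ by $|z_C|$. We have $|z_C|\le mn_C\le(2m)^{n_C}$ and $\sum_Cn_C\le n^2$. So every minor of the coefficient matrix has absolute value at most $(6m)^{n^2}$. Expanding along the column of constants bounds the minors of the augmented matrix by $(nm)^{O(1)}(6m)^{n^2}$.

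We now use a theorem of von zur Gathen and Sieveking (1978). If an integer linear system in $\nu$ unknowns has an integer solution, and $L\ge1$ bounds the absolute values of the minors of its augmented matrix, then it has an integer solution with entries at most $(\nu+1)L$ in absolute value.

Substituting such a solution in (4) gives an offset system with $B=(nm)^{O(1)}(6m)^{n^2}$. Lemma 2 completes the proof. □

For the lower bound we make an offset double once for each of quadratically many triples of states. A similar packing underlies the simplicial complexes with few vertices and large torsion of Kalai (1983) and Newman (2019).

**Lemma 8** (Lower bound). *For every $r\ge1$ there is an SFST with $3r+2$ states that has an ISL extension and has window at least $2^{r^2}-6r-8$. Each of its edges writes exactly one symbol of $\{b,c\}$, and its final output is empty.*

*Proof.* Take states $A_i,B_i,C_i$ for $i\in\mathbb Z_r$, and two more states $X',Y'$. List the triples $(A_i,B_j,C_{i+j})$ in any order as $(X_e,Y_e,Z_e)$, for $0\le e<r^2$. Two listed triples share at most one state. The edges are as follows.

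| Input symbol | Edges | Outputs |
|---|---|---|
| $\mathsf l_e$ | loops at $X_e$, $Y_e$, $Z_e$ | $c,\ c,\ c$ |
| $\mathsf u_e$ | $X_e\to Y_e$, $\ Y_e\to Z_e$ | $c,\ c$ |
| $\mathsf v_e$, for $e<r^2-1$ | $X_e\to X_{e+1}$, $\ Z_e\to Y_{e+1}$ | $c,\ c$ |
| $\mathsf s$ | $X_0\to X'$, $\ Y_0\to Y'$ | $c,\ b$ |
| $\mathsf t$ | $X'\to X_0$, $\ Y'\to Y_0$ | $b,\ c$ |

The initial state is $X_0$, and the only final state is $Z_{r^2-1}$. The transducer is deterministic, and every state lies on an accepting path.

Confusable states must share an incoming symbol and an outgoing symbol. Hence, up to order, the confusable triples of distinct states are the listed ones. The confusable pairs of distinct states are those inside a listed triple, together with $\{X',Y'\}$. Define

$$\Delta(X_e,Y_e)=\Delta(Y_e,Z_e)=c^{2^e},\qquad\Delta(X_e,Z_e)=c^{2^{e+1}},\qquad\Delta(X',Y')=b,$$

with inverses on reversed pairs and $\lambda$ on the diagonal. This is well defined because no pair lies in two listed triples, and it satisfies (C2).

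Condition (C1) is trivial on the diagonal. For $\mathsf l_e$, $\mathsf u_e$ and $\mathsf v_e$, the source and target pairs carry the same power of $c$. For $\mathsf s$ and $\mathsf t$, the condition reads $cb=cb$ and $bc=bc$. The only silent states are $\iota$ and $\varphi$, so (C3) and (C4) hold with $d=\lambda$. By Theorem 2 there is an ISL extension.

This offset system is the only one. The loop $\mathsf l_0$ forces $\Delta(X_0,Y_0)=c^t$ for some $t$. The cycle $\mathsf{st}$ gives $cb\,c^t=c^t\,bc$, so $t=1$ and $\Delta(X',Y')=b$. Suppose $\Delta(X_e,Y_e)=c^{2^e}$. Then $\mathsf u_e$ gives $\Delta(Y_e,Z_e)$ the same value, (C2) gives $\Delta(X_e,Z_e)=c^{2^{e+1}}$, and $\mathsf v_e$ passes this value to $(X_{e+1},Y_{e+1})$.

So every offset system contains the value $c^{2^{r^2}}$. Lemma 1, with $m=1$ and $n=3r+4$, shows that every $k$-ISL extension satisfies $2^{r^2}\le k+6r+8$. □

**Theorem 4.** *Among transducers with at most $n$ states that have an ISL extension, and whose edge and final outputs have length at most 1, the largest window is $2^{\Theta(n^2)}$. The same holds among letter-to-letter SFSTs.*

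*Proof.* Combine Lemmas 7 and 8. □

The input alphabet in Lemma 8 grows with $r$. To fix it, encode each input symbol by a block of $O(\log r)$ bits followed by a separator, and write outputs on the separator. The resulting SFST has $O(r^2\log r)$ states. It has an ISL extension because decoding is local. Conversely, composing any $k$-ISL extension with the encoding gives a $k$-ISL extension of the original. So three input symbols already allow windows of length $2^{\Omega(n/\log n)}$.

For SFSTs, such long windows require non-local phonotactics. Suppose the domain is a Strictly Local language. Distinct confusable states are reached by inputs with arbitrarily long common suffixes, so by suffix substitution closure (Rogers and Pullum, 2011) they accept the same continuations. The pair then reaches $(\varphi,\varphi)$ in $G^2$ in fewer than $n^2$ steps, and (C1) gives $|\Delta(p,q)|\le2n^2m$. By Lemma 2, if an extension exists, the window is $O(n^7m^2)$.

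## 6 Conclusion

Whether a finite-state mapping on a restricted set of inputs can be explained by a local process is decidable, with no bound on the window given in advance. The answer depends on offsets between states that a window cannot separate, and on the output withheld during unbounded deletion. Only deletion makes the problem hard. Without it the test is polynomial, even though the shortest sufficient window may be exponentially long.

The same question can be asked for Output Strictly Local functions and for tier-based classes. Our proofs do not settle these cases. For Output Strictly Local functions the unknown machine's state depends on what it has chosen to write, so the confusable states cannot be computed beforehand in the same way.
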